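# Efficient estimation of the effect of joint interventions when only the parents of the intervention nodes are known

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the effect of $k$ simultaneous interventions can be estimated from observational data when the direct causes of the intervention nodes are known, but the rest of the causal graph, including the order of these nodes, is not. We derive the efficiency bound in closed form for Gaussian, semiparametric linear and nonparametric models, and we construct estimators that attain it. This answers a question of Nandy, Maathuis and Richardson. Under standard rate conditions, the nonparametric estimator gives uniformly valid confidence intervals, without faithfulness. We also quantify the price of not knowing the order. For regular estimators, the worst-case inflation of the variance is exactly $\binom{k}{\lfloor k/2\rfloor}$. A non-regular estimator reduces the price to $O(k^2\log k)$, and no estimator can reduce it below order $k\log k$.

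## 1. Introduction

The effect of a joint intervention, such as a multiple gene knockout, can be identified with very little knowledge of the causal directed acyclic graph (DAG). If there are no hidden variables, it is enough to know the parents of the $k$ intervention nodes. Nandy, Maathuis and Richardson [16] called this the OPIN assumption (only parents of intervention nodes) and based their joint-IDA method on it. They proposed two estimators for linear structural equation models (SEMs), called RRC and MCD, and found that neither dominates the other. They left open which estimators are efficient under the OPIN assumption, in parametric, semiparametric or nonparametric models.

In this paper, we answer this question in all three settings. The difficulty is that the OPIN assumption does not say in which order the intervention nodes occur. Each ordering gives a familiar longitudinal model, and the OPIN model is a union of up to $k!$ such models. Where several of them meet, the scores need not form a linear space. Such distributions are common in sparse graphs, since two nodes can be put in either order whenever neither is an ancestor of the other.

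Our starting point is that the initial segments of the orderings that fit a distribution are closed under intersection. Every set $S$ of intervention nodes therefore has a closure $\bar S$. We show that the nonparametric efficient influence function of the post-intervention mean of $Y$ is

$$\sum_{S\subseteq\{1,\dots,k\}}\Big\{\prod_{i\in S}(w_i-1)\Big\}\,(Y-b_{\bar S}),$$

where $w_i$ is the inverse probability weight of node $i$, and $b_T$ is the post-intervention regression of $Y$ on the parents of $T$ (Section 3). The closure depends discontinuously on the distribution. Nevertheless, a single estimator is both efficient at every distribution and uniformly asymptotically normal (Section 4).

The formula also shows that regularity can be very expensive. Compared with knowing the ordering, regular estimators can lose a factor that is exponential in $k$, while a simple non-regular estimator loses at most a polynomial factor (Section 5). For linear SEMs, we obtain efficient estimators with Gaussian errors and with unknown error distributions. Both RRC and MCD can be arbitrarily inefficient (Section 6).

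Earlier efficiency results use more causal knowledge. For a known ordering, the influence function is classical [3]. For a known DAG, see [10, 12, 19], and for recent extensions to a known graph with hidden variables, see [15, 22]. The closest result for linear SEMs is that of Guo and Perković [9]. They assume that the whole graph is known up to a restricted Markov equivalence class, and prove efficiency among regular estimators based on the sample covariance matrix. In all these works the distribution ranges over the model of a single graph. Ghassami [8] allows the order of one treatment and one covariate to be unknown, but estimates a model-robust direct effect in a saturated model. For fully unknown graphs, uniformly consistent estimation is impossible in general [18].

Several of our tools are borrowed. Keeping all orderings that pass a test is the idea of [21]. The min–max combination of pairwise estimators is due to Juditsky and Nemirovski [14], following Cai and Low [5]. Our description of orderings by coordinate subspaces has a counterpart in the physics of indefinite causal order [1]. The linear estimators use residuals as instruments [11] and adaptive one-step estimation [4]. All proofs are in the Appendix.

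## 2. Preliminaries

### 2.1. The OPIN model

The variables are $X_1,\dots,X_p$, and the intervention nodes are $[k]=\{1,\dots,k\}$. We write $A=(A_1,\dots,A_k)=(X_1,\dots,X_k)$, $Z=(X_{k+1},\dots,X_p)$ and $Y=X_p$. We are given parent sets $\mathbf{PA}_1,\dots,\mathbf{PA}_k$ that occur together in at least one DAG. They may overlap and may contain intervention nodes. For $T\subseteq[k]$, let $L_T$ be the non-intervention variables in $\bigcup_{i\in T}\mathbf{PA}_i$.

Until Section 6, each $A_i$ takes finitely many values, the components of $Z$ take values in standard Borel spaces, and $Y$ is real and bounded. Let $\mu$ be a product probability measure for $Z$ under which $Y$ is not constant. Densities, and the $L^2$ norm $\|\cdot\|$, refer to the product of counting measure and $\mu$. The norm of a finite collection of functions is the largest of their norms.

**Definition 2.1.** (Nonparametric OPIN model) The model $\mathcal M$ consists of all distributions $P$ whose density $f$ is bounded away from zero and infinity and factorizes according to some DAG with the given parent sets.

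Let $\pi_i(\cdot\mid\mathbf{PA}_i)$ be the conditional probability function of $A_i$ given its parents, and define $q$ by

$$f(a,z)=q(z\mid a)\prod_{i=1}^k\pi_i(a_i\mid\mathbf{pa}_i).$$

By the g-formula [17], $q(\cdot\mid a)$ is the density of $Z$ under $do(A=a)$, whichever DAG is the true one. We fix a value $a^*$ and write $\mathrm E_*$ for expectation under $do(A=a^*)$. Let

$$w_i=\frac{1\{A_i=a_i^*\}}{\pi_i(a_i^*\mid\mathbf{PA}_i)},\qquad W=\prod_{i=1}^k w_i,\qquad b_T=\mathrm E_*[Y\mid L_T].$$

Then $\mathrm E_*g=\mathrm E[Wg]$ for bounded $g$. Our target is $\psi=\mathrm E_*Y=b_\emptyset$. Influence functions of contrasts between values of $a^*$ follow by linearity.

### 2.2. Valid orderings

An ordering $\sigma$ of $[k]$ is *admissible* if, for all $i$, the intervention nodes in $\mathbf{PA}_i$ precede $i$. For $S\subseteq[k]$, let $S^\sigma$ be the shortest initial segment of $\sigma$ that contains $S$. The *history* of node $i$ is $H_i^\sigma=(A_{T\setminus\{i\}},L_T)$, where $T=\{i\}^\sigma$.

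**Definition 2.2.** (Valid orderings and closed sets) An admissible ordering $\sigma$ is *valid* for $P$ if $A_i$ is independent of $H_i^\sigma$ given $\mathbf{PA}_i$, for all $i$. The set of valid orderings is $\mathcal O(P)$. A subset of $[k]$ is *closed* if it is an initial segment of a valid ordering.

Let $\mathcal M_\sigma$ be the set of distributions for which $\sigma$ is valid and the density is bounded away from zero and infinity.

**Lemma 2.1.** *We have $\mathcal M=\bigcup_\sigma\mathcal M_\sigma$. For $P\in\mathcal M$, intersections of closed sets are closed, and the members of any chain of closed sets are initial segments of a single valid ordering.*

Thus the closed sets form a convex geometry [7]. For a nonempty set $\mathcal O$ of admissible orderings, we put

$$S^{\mathcal O}=\bigcap_{\sigma\in\mathcal O}S^\sigma .$$

The *closure* $\bar S=S^{\mathcal O(P)}$ is the smallest closed set containing $S$. It equals $S^\sigma$ for some valid $\sigma$, which may depend on $S$.

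### 2.3. Efficiency

A *path* at $P$ is a family $P_t$, $t\ge0$, in the model that is differentiable in quadratic mean at $P_0=P$. In $\mathcal M$, we require its densities to be uniformly bounded away from zero and infinity. A function $\varphi$ is the *efficient influence function* of $\psi$ if it lies in the closed linear span of the scores and

$$\psi(P_t)=\psi(P)+t\,\mathrm E[\varphi h]+o(t)\qquad\text{for every path with score } h.$$

An estimator is *regular* if its centered and $\sqrt n$-scaled error has the same limit distribution under $P_{t/\sqrt n}$ for all paths and all $t$.

We use two standard facts [20, Theorem 25.20 and Lemma 25.23]. The limit distribution of a regular estimator has covariance at least $\mathrm{Cov}(\varphi)$. An estimator that is asymptotically linear with influence function $\varphi$ is regular and attains this bound. Neither fact requires the set of scores to be convex. The local asymptotic minimax theorem [20, Theorem 25.21] does require this, and the difference will matter in Section 5.

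## 3. The efficiency bound in the nonparametric model

For a nonempty set $\mathcal O$ of admissible orderings, define

$$\varphi_{\mathcal O}=\sum_{S\subseteq[k]}\Big\{\prod_{i\in S}(w_i-1)\Big\}(Y-b_{S^{\mathcal O}}),\qquad V_{\mathcal O}=\mathrm{Var}(\varphi_{\mathcal O}).$$

We write $\varphi_\sigma$ and $V_\sigma$ if $\mathcal O=\{\sigma\}$. For $S\subseteq T\subseteq[k]$, let

$$o_S=\prod_{i\in S}\Big\{\frac1{\pi_i(a_i^*\mid\mathbf{PA}_i)}-1\Big\},\qquad e_S(T)=\mathrm E_*\big[o_S\,(Y-b_T)^2\big].$$

Note that $e_S(T)$ is nonincreasing in $T$.

**Theorem 3.1.** (Efficient influence function) *Let $P\in\mathcal M$. The efficient influence function of $\psi$ in $\mathcal M$ is $\varphi_{\mathcal O(P)}$, and the efficiency bound is*

$$V=\sum_{S\subseteq[k]}e_S(\bar S).$$

*More generally, $V_{\mathcal O}=\sum_S e_S(S^{\mathcal O})$ for every nonempty $\mathcal O\subseteq\mathcal O(P)$. For valid $\sigma$, the efficient influence function in $\mathcal M_\sigma$ is $\varphi_\sigma$.*

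The bound involves only $A$, the parents and $Y$. The other variables are of no use to regular estimators.

**Example 1.** Let $k=2$. If both orderings are valid, the efficient influence function is

$$w_1w_2(Y-b_{\{1,2\}})+b_{\{1,2\}}-\psi+(w_1-1)(b_{\{1,2\}}-b_{\{1\}})+(w_2-1)(b_{\{1,2\}}-b_{\{2\}}).$$

If only the ordering $(1,2)$ is valid, then the closure of $\{2\}$ is $\{1,2\}$ and the last term disappears. What remains is the usual longitudinal influence function. The additional term guards against a small effect of $A_2$ on the parents of $A_1$.

We next consider working versions $\tilde\pi_i$ and $\tilde b_T$ of the nuisance functions, with weights $\tilde w_i$. We take $\tilde\pi_i$ to be bounded away from zero and $\tilde b_T$ to be a bounded function of $L_T$. Let

$$D_{\mathcal O}(\tilde\pi,\tilde b)=Y\prod_{i=1}^k\tilde w_i-\sum_{S\ne\emptyset}\Big\{\prod_{i\in S}(\tilde w_i-1)\Big\}\tilde b_{S^{\mathcal O}},$$

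so that $D_{\mathcal O}(\pi,b)=\psi+\varphi_{\mathcal O}$. Let $\pi_i^\tau$ be the conditional probability function of $A_i$ given $H_i^\tau$. Then $\delta_\tau=\max_i\|\pi_i^\tau-\pi_i\|$ is zero exactly when $\tau$ is valid.

**Theorem 3.2.** (Double robustness) *Let $P\in\mathcal M$, and let $\mathcal O$ contain at least one valid ordering. Then*

$$\big|\mathrm E\,D_{\mathcal O}(\tilde\pi,\tilde b)-\psi\big|\le C\,\|\tilde\pi-\pi\|\Big(\|\tilde b-b\|+\max_{\tau\in\mathcal O}\delta_\tau\Big).$$

*The constant $C$ depends only on $k$, the numbers of treatment levels, and the bounds on $f$, $Y$, $\tilde\pi$ and $\tilde b$.*

If all orderings in $\mathcal O$ are valid, the bias vanishes when either $\tilde\pi$ or $\tilde b$ is correct. Including a nearly valid ordering adds only a second-order bias. This is what allows us to estimate $\mathcal O(P)$.

## 4. Estimation from observational data

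Suppose that we have $n$ i.i.d. observations. We set aside a pilot sample of size $m_n=o(n)$ and write $n'=n-m_n$.

**Algorithm 1.** (Nonparametric OPIN estimator)

1. From the pilot sample, compute estimates $\hat\pi_i$, $\hat\pi_i^\tau$ and $\hat b_T$.
2. Let $\hat{\mathcal O}$ consist of the admissible $\tau$ with $\max_i\|\hat\pi_i^\tau-\hat\pi_i\|\le n^{-1/4}$. If there are none, take all admissible orderings.
3. For nonempty $\mathcal O\subseteq\hat{\mathcal O}$, let $\hat\psi_{\mathcal O}$ be the average of $D_{\mathcal O}(\hat\pi,\hat b)$ over the remaining observations.
4. Return $\hat\psi=\hat\psi_{\hat{\mathcal O}}$ and the sample standard deviation $\hat\varsigma$ of its summands.

We consider a class $\mathcal P\subseteq\mathcal M$ that satisfies the following assumptions.

**(A1)** (Boundedness) The densities in $\mathcal P$ and the $\hat\pi_i$ are uniformly bounded away from zero and infinity, and the $\hat b_T$ are uniformly bounded.

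**(A2)** (Rates) All estimates in step 1 have $L^2$ error $o_P(n^{-1/4})$, uniformly over $\mathcal P$.

Under (A1), the nuisance functions are Lipschitz functions, in $L^2$, of the density of $(A,L_{[k]},Y)$. Hence (A2) holds for plug-in estimates whenever the pilot sample estimates this density with error $o_P(n^{-1/4})$. Examples are finite state spaces, and Hölder balls whose smoothness exceeds half the dimension.

**Theorem 4.1.** (Efficiency and uniform validity) *Assume (A1) and (A2). At every $P\in\mathcal P$, the estimator $\hat\psi$ is asymptotically linear with influence function $\varphi_{\mathcal O(P)}$, and hence regular and efficient. Moreover,*

$$\sup_{P\in\mathcal P}\ \sup_{x\in\mathbb R}\Big|P\Big(\frac{\sqrt{n'}\,(\hat\psi-\psi(P))}{\hat\varsigma}\le x\Big)-\Phi(x)\Big|\to0 .$$

We assume neither faithfulness nor a lower bound on the nonzero $\delta_\tau$. Preliminary tests usually destroy uniformity, because failing to reject leads to stronger assumptions. Here, failing to reject an ordering makes the estimator more cautious.

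## 5. The price of not knowing the ordering

Let $k\ge2$. An oracle who is told the true ordering $\sigma$ attains the variance $V_\sigma$. Any valid ordering can be the true one, so our benchmark is

$$V_{\max}=\max_{\sigma\in\mathcal O(P)}V_\sigma .$$

**Theorem 5.1.** (Price for regular estimators) *For all parent sets and all $P\in\mathcal M$,*

$$V\le\binom{k}{\lfloor k/2\rfloor}V_{\max}.$$

*For every $k$ this constant is best possible, even for finite state spaces. In contrast, $V_{\{\sigma,\tau\}}\le kV_{\max}$ for any two valid orderings.*

An exponential loss also occurs when every treatment is a fair coin.

**Example 2.** Let $Y=\pm1$ with equal probabilities, and let $\mathbf{PA}_i=\{\xi_i\}$. Given $Y$, the $\xi_i$ are independent and equal $Y$, $-Y$ and $0$ with probabilities $\frac12-\varepsilon$, $\varepsilon$ and $\frac12$. The $A_i$ are fair coins, independent of each other and of everything else. All orderings are valid, and $e_S(T)\to2^{-|T|}$ as $\varepsilon\to0$. Hence

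$$V\to(3/2)^k,\qquad\text{whereas}\qquad V_\sigma\to1+k/2\quad\text{for every }\sigma.$$

The last part of Theorem 5.1 suggests guarding against only two orderings at a time. Using the estimates from Algorithm 1, we define

$$\tilde\psi=\min_{\sigma\in\hat{\mathcal O}}\ \max_{\tau\in\hat{\mathcal O}}\ \hat\psi_{\{\sigma,\tau\}} .$$

To exclude superefficiency, we measure the risk of an estimator $\check\psi_n$ along sequences of distributions $P_n$, by

$$\mathcal R(\check\psi,(P_n))=\lim_{c\to\infty}\limsup_{n\to\infty}\mathrm E_{P_n}\min\big\{n(\check\psi_n-\psi(P_n))^2,\,c\big\}.$$

**Theorem 5.2.** (Price for arbitrary estimators)

*(i) Assume (A1) and (A2). If $P_n,P\in\mathcal P$ and $\|f_n-f\|\to0$, then*

$$\mathcal R(\tilde\psi,(P_n))\le4k^2\log k\cdot V_{\max}(P).$$

*(ii) For every $k\ge 2$, there are parent sets and a distribution $P\in\mathcal M$ on a finite state space with the following property. For every estimator $\check\psi_n$, there are $P_n\in\mathcal M$ with $\|f_n-f\|_\infty=O(n^{-1/2})$ and*

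$$\mathcal R(\check\psi,(P_n))\ge\frac{k-1}{16}\log\Big(1+\frac k{8e}\Big)\,V_{\max}(P).$$

So the efficiency bound for regular estimators can exceed the local minimax risk by a factor that is exponential in $k$. If only one ordering is valid, then $\tilde\psi=\hat\psi$ with probability tending to one, and nothing is lost.

## 6. Linear structural equation models

We now turn to the setting of [16]. The model $\mathcal L$ consists of the distributions generated by $X\leftarrow B^TX+\epsilon$, for some DAG with the given parent sets, where edge weights may be zero. The errors are independent, with mean zero, finite fourth moments and absolutely continuous densities with finite Fisher information. Their distributions are otherwise unknown. Along paths, we require bounded fourth moments.

Let $\Theta_{iv}$ be the total effect of $X_i$ on $X_v$, $v>k$, in a joint intervention on $A$. The target is the column $\theta=(\Theta_{1p},\dots,\Theta_{kp})^T$. Let $r_i$ be the residual of $X_i$ in the regression on $\mathbf{PA}_i$, and put

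$$u=Z-\Theta^TA,\qquad\Lambda=\mathrm{Cov}(r,A).$$

Then $r_i=\epsilon_i$, and $u$ is an invertible linear function of the other errors. Hence $r_1,\dots,r_k,u$ are independent. The matrix $\Lambda$ is triangular in any causal ordering, with $\Lambda_{ii}=\mathrm{Var}(r_i)$, and

$$\Theta=\Lambda^{-1}\mathrm{Cov}(r,Z).\tag{1}$$

### 6.1. Unknown error distributions

In this section we order all $p$ nodes, with $\mathbf{PA}_i$ before $i$ for each $i\le k$. Regress each intervention node on its parents, and each other node on all its predecessors. We call the ordering *valid* if the $p$ residuals are independent. Equivalently, it is a causal ordering of some SEM in $\mathcal L$ that generates $P$. Define

$$F_i=\{v>k:\ i\text{ precedes }v\text{ in at least one valid ordering}\}.$$

Let $s(u)$ be minus the gradient of the log density of $u$. Its covariance matrix $J$ is positive definite. Let $\alpha_i$ be the vector that is supported on $F_i$ and satisfies

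$$(J\alpha_i)_v=1\{v=p\}\qquad\text{for }v\in F_i.\tag{2}$$

Finally, let $\kappa_i=\alpha_i^TJ\alpha_i$. This equals $[(J_{F_iF_i})^{-1}]_{pp}$ if $p\in F_i$, and zero otherwise.

Fix a sequence of smooth, compactly supported vector fields on $\mathbb R^{p-k}$ that starts with zero and is uniformly dense among the continuous, compactly supported fields. Let $\mathcal S_n$ contain those of its first $\lceil\log n\rceil$ members whose values and first two derivatives are bounded by $\log n$.

**Algorithm 2.** (Semiparametric OPIN estimator)

1. On a pilot sample of size $\lceil\sqrt n\rceil$, estimate $\Theta$ by the sample version of (1) and form the residuals $u$. Choose $\hat s\in\mathcal S_n$ to minimize the average of $|\hat s|^2-2\,\mathrm{div}\,\hat s$ at these residuals (score matching [13]). Use the remaining observations below, and denote their average by $\mathbb P$.
2. For each ordering, compute the least squares residuals $\hat\epsilon$. Accept the ordering if
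$$\int\Big|\mathbb P\,e^{\mathrm i t^T\hat\epsilon}-\prod_{m=1}^p\mathbb P\,e^{\mathrm i t_m\hat\epsilon_m}\Big|\,dN(0,I)(t)\le n^{-1/4}.$$
Compute $\hat F_i$ from the accepted orderings.
3. Compute $\hat r$, $\hat\Lambda$ and the sample version of (1). Set its entries $(i,v)$ with $v\notin\hat F_i$ to zero, and call the result $\tilde\Theta$. Let $\hat u=Z-\tilde\Theta^TA$.
4. Compute $\hat\alpha_i$ from (2), using $\hat F_i$ and $\hat J=\mathbb P\,\hat s(\hat u)\hat s(\hat u)^T$. Return
$$\hat\theta=\tilde\Theta_{\cdot p}+\hat\Lambda^{-1}\big(\mathbb P[\hat r_i\,\hat\alpha_i^T\hat s(\hat u)]\big)_{i\le k}.$$

**Theorem 6.1.** (Efficiency in linear SEMs) *At every $P\in\mathcal L$, the efficient influence function of $\theta$ is $\Lambda^{-1}\big(r_i\,\alpha_i^Ts(u)\big)_{i\le k}$, and the efficiency bound is*

$$\Lambda^{-1}\,\mathrm{diag}(\Lambda_{11}\kappa_1,\dots,\Lambda_{kk}\kappa_k)\,\Lambda^{-T}.\tag{3}$$

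*The estimator of Algorithm 2 is asymptotically linear with this influence function.*

The theorem covers any mixture of Gaussian and non-Gaussian errors.

### 6.2. Gaussian errors

For Gaussian errors, no search over orderings is needed. Let $\mathcal H$ be the graph that has the edges from $\mathbf{PA}_i$ into $i$, and an edge $i\to v$ whenever $\Theta_{iv}\ne0$. Let $\mathbf{AN}_i$ be the non-intervention ancestors of $i$ in $\mathcal H$. These all belong to $L_{[k]}$.

**Corollary 6.1.** (Efficiency in Gaussian SEMs) *In the Gaussian submodel of $\mathcal L$, the efficiency bound is (3) with*

$$\kappa_i=\mathrm{Var}(u_p\mid u_{\mathbf{AN}_i}).$$

*It is attained as follows. Estimate $\mathcal H$ by thresholding the sample version of (1) at $n^{-1/4}$, and let $\hat F_i$ be the complement of the estimated $\mathbf{AN}_i$. Then run steps 3 and 4 on the full sample, replacing $\hat\alpha_i^T\hat s(\hat u)$ by the least squares residual of $\hat u_p$ on $\hat u_{\widehat{\mathbf{AN}}_i}$.*

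Like RRC and MCD, this estimator only needs the sample covariance matrix of $(A,L_{[k]},Y)$, and it takes polynomial time.

**Example 3.** Consider standard Gaussian errors and

$$X_3\leftarrow\epsilon_3,\quad X_1\leftarrow X_3+\epsilon_1,\quad X_2\leftarrow X_1+\epsilon_2,\quad X_4\leftarrow X_2+\beta X_3+\epsilon_4,$$

with intervention nodes $(1,2)$. The efficiency bound for $\Theta_{24}$ is $1$. RRC regresses $X_4$ on $(X_1,X_2)$ and has asymptotic variance $1+\beta^2/2$. To first order, the MCD estimator is $\hat c+\beta\hat d$. Here $\hat c$ is the coefficient of $X_2$ in $X_4\sim X_1+X_2+X_3$, and $\hat d$ is the coefficient of $X_3$ in $X_2\sim X_1+X_3$. Its asymptotic variance is therefore $1+2\beta^2$. Both losses are unbounded in $\beta$.

## 7. Discussion

We determined the efficiency bound under the OPIN assumption in three models, and gave estimators that attain it. In each case the bound is governed by what all valid orderings have in common. The estimators can serve as the last step of joint-IDA. If the rest of the estimated graph can also be trusted, the method of [9] may have a smaller variance, because it uses more information.

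Our results have some limitations. The asymptotics are for fixed $k$ and $p$, and the nonparametric results assume discrete treatments and bounded densities. Algorithms 1 and 2 enumerate orderings, so they are meant for small $k$ and small $p$, respectively. Finally, Theorem 5.2 leaves a gap of a factor $k$. We have shown that the minimax price of an unknown ordering is polynomial, but we have not determined its exact order.

## Appendix: Proofs

### A.1. Orderings

**Proof of Lemma 2.1.** If $P$ factorizes according to a DAG, restrict a causal ordering to $[k]$ and call it $\sigma$. Then $H_i^\sigma$ consists of non-descendants of $i$, so $\sigma$ is valid.

Conversely, let $\sigma$ be valid. Go through $[k]$ in this order, each time listing the new members of $L_{\{i\}}$ and then $A_i$. List the remaining variables last. The predecessors of $A_i$ are exactly $H_i^\sigma$. By the chain rule, $f$ factorizes according to the DAG in which each non-intervention node has all its predecessors as parents.

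Now let $\sigma$ and $\tau$ be valid, and let $T$ be an initial segment of $\tau$. Obtain $\upsilon$ from $\tau$ by rearranging $T$ according to $\sigma$. This ordering is admissible. It satisfies $H_i^\upsilon\subseteq H_i^\sigma$ for $i\in T$, and $H_i^\upsilon=H_i^\tau$ for $i\notin T$. Hence it is valid. The intersection of $T$ with an initial segment of $\sigma$ is an initial segment of $\upsilon$, and is thus closed. For a chain of closed sets, apply this rearrangement repeatedly, from the largest set to the smallest. ∎

Call a bounded function $\eta_i$ of $(A_i,\mathbf{PA}_i)$ *centered* if $\mathrm E[\eta_i\mid\mathbf{PA}_i]=0$. An example is $w_i-1$. For valid $\sigma$ and bounded $g$,

$$\mathrm E[\eta_i\,g(H_i^\sigma)]=0.\tag{4}$$

If $T$ is closed, then (4) lets us remove the weights $w_i$, $i\notin T$, from $W$, starting with the last one. Therefore

$$\mathrm E\Big[g(A_T,L_T)\prod_{i\in T}w_i\Big]=\mathrm E_*\,g(A_T,L_T).\tag{5}$$

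Every bounded $g(a,z)$ has an orthogonal Hoeffding decomposition $g=\sum_{S,R}g_{S,R}$. Here $S\subseteq[k]$, and $R$ is a set of non-intervention variables. The component $g_{S,R}$ is bounded, depends only on $(a_S,z_R)$, and averages to zero in each of these arguments, under the uniform distribution and $\mu$, respectively. We call $(S,R)$ *$\sigma$-forbidden* if $R\subseteq L_{S^\sigma}$.

**Lemma A.1.** *Let $\sigma$ be admissible. Let $g$ and the conditional probability functions $\pi_i(\cdot\mid\mathbf{PA}_i)$ be bounded away from zero and infinity. Then $g\prod_i\pi_i$ is the density of a distribution in $\mathcal M_\sigma$ with treatment probabilities $\pi_i$ if and only if $g-1$ has no $\sigma$-forbidden component.*

**Proof.** By the proof of Lemma 2.1, the first statement holds exactly when $g$ is a product of conditional densities of the non-intervention variables given their predecessors. This is equivalent to two conditions. First, $g(\cdot\mid a)$ integrates to one. Second, for each $i$ and $T=\{i\}^\sigma$, its marginal on $L_T$ depends on $a$ only through $a_{T\setminus\{i\}}$. Indeed, given these conditions, the ratios of successive marginals provide the conditional densities.

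The marginal on $L_T$ is the sum of the components with $R\subseteq L_T$. For nonempty $S$, we have $S\not\subseteq T\setminus\{i\}$ exactly when $T\subseteq S^\sigma$. So the two conditions say that all forbidden components of $g-1$ vanish. ∎

### A.2. Proof of Theorem 3.2

*Step 1.* Let $\sigma\in\mathcal O$ be valid and $S\ne\emptyset$. Apply (4) to the $\sigma$-last element of $S$. Since $S^{\mathcal O}\subseteq S^\sigma$, this shows that $\prod_{i\in S}(w_i-1)\,g(L_{S^{\mathcal O}})$ has mean zero for every bounded $g$. Hence $\mathrm E D_{\mathcal O}(\pi,b)=\psi$, and

$$\mathrm E\{D_{\mathcal O}(\tilde\pi,\tilde b)-D_{\mathcal O}(\tilde\pi,b)\}=-\sum_{S\ne\emptyset}\mathrm E\Big[\Big\{\prod_{i\in S}(\tilde w_i-1)-\prod_{i\in S}(w_i-1)\Big\}(\tilde b-b)_{S^{\mathcal O}}\Big].$$

This is at most $C\|\tilde\pi-\pi\|\,\|\tilde b-b\|$ in absolute value.

*Step 2.* Let $\rho_i=\pi_i(a_i^*\mid\mathbf{PA}_i)/\tilde\pi_i(a_i^*\mid\mathbf{PA}_i)$, so that $\tilde w_i=\rho_iw_i$. Expanding the product and conditioning on $L_{S^{\mathcal O}}$ gives

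$$\mathrm E\Big[Y\prod_i\tilde w_i\Big]=\mathrm E_*\Big[Y\prod_i\rho_i\Big]=\psi+\sum_{S\ne\emptyset}\mathrm E_*\Big[b_{S^{\mathcal O}}\prod_{i\in S}(\rho_i-1)\Big].$$

Thus $\mathrm ED_{\mathcal O}(\tilde\pi,b)-\psi=\Gamma_\rho(q)$, where

$$\Gamma_\rho(g)=\sum_{S\ne\emptyset}\ \sum_a\int b_{S^{\mathcal O}}\Big\{W\prod_{i\in S}(\rho_i-1)-\prod_{i\in S}(\rho_iw_i-1)\Big\}\,g\prod_{i=1}^k\pi_i\,d\mu .$$

We regard $\Gamma_\rho$ as a linear functional of $g$, with $\pi$, $b$ and $\rho$ fixed.

We claim that $\Gamma_\rho(g)=0$ if $g$ is bounded and $g-1$ has no $\tau$-forbidden component for any $\tau\in\mathcal O$. Since $g$ is a linear combination of $1$ and $1+\varepsilon(g-1)$, we may assume that $g$ is bounded away from zero. By Lemma A.1, $g\prod_i\pi_i$ is then a density for which every $\tau\in\mathcal O$ is valid. We take expectations under this density.

Write $\rho_iw_i-1=(\rho_i-1)w_i+(w_i-1)$. Then $\sum_{S\neq\emptyset} b_{S^{\mathcal O}}\prod_{i\in S}(\rho_iw_i-1)$ is the sum, over disjoint $S_1,S_2$ that are not both empty, of

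$$b_{(S_1\cup S_2)^{\mathcal O}}\prod_{i\in S_1}(\rho_i-1)w_i\prod_{i\in S_2}(w_i-1).$$

Put $T=S_1^{\mathcal O}$. If $S_2\not\subseteq T$, then for some $\tau\in\mathcal O$ the last element of $S_1\cup S_2$ lies in $S_2$. Such a term has mean zero by (4).

If $S_2\subseteq T$, then $(S_1\cup S_2)^{\mathcal O}=T$. For fixed $S_1\neq\emptyset$, these terms add up to

$$b_T\prod_{i\in S_1}(\rho_i-1)\prod_{i\in T}w_i .$$

The set $T$ is closed by Lemma 2.1. By (5), the last expression has the same mean as $Wb_T\prod_{i\in S_1}(\rho_i-1)$. This proves the claim.

*Step 3.* For $\tau\in\mathcal O$, the function $q^\tau=f/\prod_i\pi_i^\tau$ is a product of conditional densities of the non-intervention variables given their predecessors. Hence $q^\tau-1$ has no $\tau$-forbidden component. Moreover, $\|q-q^\tau\|\le C\delta_\tau$.

Obtain $g$ from $q$ by subtracting all components of $q-1$ that are forbidden for some $\tau\in\mathcal O$. Then $\|q-g\|\le C\max_\tau\delta_\tau$. Step 2 gives $\Gamma_\rho(g)=\Gamma_1(g)=0$, and Step 1 gives $\Gamma_1(q)=0$. Therefore

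$$|\Gamma_\rho(q)|=|(\Gamma_\rho-\Gamma_1)(q-g)|\le C\|\tilde\pi-\pi\|\max_{\tau\in\mathcal O}\delta_\tau.\qquad∎$$

### A.3. Proof of Theorem 3.1

Fix a nonempty $\mathcal O\subseteq\mathcal O(P)$. An *$\mathcal O$-product of type $S$* is a function $\chi=\zeta(L_{S^{\mathcal O}})\prod_{i\in S}\eta_i$, with $\zeta$ bounded and all $\eta_i$ centered.

**Lemma A.2.** *The function $\varphi_{\mathcal O}$ is orthogonal to every $\mathcal O$-product.*

**Proof.** We first show that products of types $S$ and $S'$ are orthogonal if $S^{\mathcal O}\ne S'^{\mathcal O}$. In that case, some $\sigma\in\mathcal O$ has $S^\sigma\ne S'^\sigma$, say $S'^\sigma\subsetneq S^\sigma$. Let $i$ be the $\sigma$-last element of $S$. Multiplying the two functions gives $\eta_i$ times a function of $H_i^\sigma$, which has mean zero by (4).

Now let $\chi$ have type $S$, and put $T=S^{\mathcal O}$. Under $\mathrm E_*$, the function $\chi$ depends only on $L_T$. Using $W=\sum_{S'}\prod_{i\in S'}(w_i-1)$, we get

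$$\mathrm E[WY\chi]=\mathrm E[Wb_T\chi]=\sum_{S'}\mathrm E\Big[\prod_{i\in S'}(w_i-1)\,b_T\chi\Big]=\sum_{S'}\mathrm E\Big[\prod_{i\in S'}(w_i-1)\,b_{S'^{\mathcal O}}\chi\Big].$$

The last equality holds because, in both sums, only the terms with $S'^{\mathcal O}=T$ can be nonzero. This is the assertion. ∎

*The variance.* The difference $WY-\varphi_{\mathcal O}$ is a sum of $\mathcal O$-products. Hence

$$V_{\mathcal O}=\mathrm E[\varphi_{\mathcal O}WY]=\mathrm E_*[\varphi_{\mathcal O}Y]=\sum_S\mathrm E_*[o_S(Y-b_{S^{\mathcal O}})Y]=\sum_Se_S(S^{\mathcal O}).\tag{6}$$

*The span of the scores.* Let $g=q\varphi_{\mathcal O}$. We show that $g_{S,R}=0$ whenever $R\subseteq L_{S^{\mathcal O}}$. It suffices to show that $g$ is orthogonal, with respect to the dominating measure, to $\zeta(l_{S^{\mathcal O}})\prod_{i\in S}c_i(a_i)$, where $\zeta$ is bounded and each $c_i$ sums to zero. This inner product equals

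$$\mathrm E\Big[\varphi_{\mathcal O}\,\zeta\prod_{i\in S}\frac{c_i(A_i)}{\pi_i(A_i\mid\mathbf{PA}_i)}\prod_{i\notin S}\frac1{\pi_i(A_i\mid\mathbf{PA}_i)}\Big].$$

Each $c_i/\pi_i$ is centered, and each $1/\pi_i$ is a constant plus a centered function. Expanding gives $\mathcal O$-products of types $S'\supseteq S$. So the inner product is zero by Lemma A.2.

Now take $\mathcal O=\mathcal O(P)$ and a nonzero component $g_{S,R}$. Choose a valid $\sigma$ with $S^\sigma=\bar S$. Then $(S,R)$ is not $\sigma$-forbidden. By Lemma A.1, $(q+tg_{S,R})\prod_i\pi_i$ is a path in $\mathcal M_\sigma$ for small $t$. Its score is $g_{S,R}/q$, and these scores add up to $\varphi_{\mathcal O(P)}$.

Taking $\mathcal O=\{\sigma\}$ instead shows that, for small $t$,

$$f\cdot(1+t\varphi_\sigma)\ \text{ belongs to }\mathcal M_\sigma\text{ and has the same }\pi_i\text{ as }f.\tag{7}$$

*The derivative.* Along a path in $\mathcal M$, we have $\|f_t-f\|=O(t)$. The functions $\pi_i$, $\pi_i^\tau$ and $b_T$ are built from ratios of marginals with denominators bounded away from zero, so they change by $O(t)$ in norm. Hence $\mathcal O(P_t)\subseteq\mathcal O(P)$ for small $t$, and $\delta_\tau(P_t)=O(t)$ for $\tau\in\mathcal O(P)$.

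Apply Theorem 3.2 at $P_t$, with $\mathcal O=\mathcal O(P)$ and with the nuisance functions of $P$ as working versions. This gives

$$\psi(P_t)-\psi(P)=\mathrm E_{P_t}\varphi_{\mathcal O(P)}+O(t^2)=t\,\mathrm E[\varphi_{\mathcal O(P)}h]+o(t).$$

For paths in $\mathcal M_\sigma$, use $\mathcal O=\{\sigma\}$ in the same way. ∎

### A.4. Proof of Theorem 4.1

All statements in this proof are uniform over $\mathcal P$. By (A2), with probability tending to one, $\mathcal O(P)\subseteq\hat{\mathcal O}$ and $\delta_\tau\le2n^{-1/4}$ for all $\tau\in\hat{\mathcal O}$.

Condition on a pilot sample with this property, and let $\mathcal O\subseteq\hat{\mathcal O}$ contain a valid ordering $\sigma$. The difference $D_{\mathcal O}(\hat\pi,\hat b)-D_{\mathcal O}(\pi,b)$ has mean $o_P(n^{-1/2})$ by Theorem 3.2, and variance $o_P(1)$ by (A1) and (A2). Write $\mathbb P$ for the average over the main sample. By Chebyshev's inequality,

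$$\hat\psi_{\mathcal O}-\psi=\mathbb P\varphi_{\mathcal O}+o_P(n^{-1/2}),\tag{8}$$

simultaneously for the finitely many such $\mathcal O$. At a fixed $P$, we have $\hat{\mathcal O}=\mathcal O(P)$ with probability tending to one. This proves the first claim.

Since $S^{\mathcal O}\subseteq S^\sigma$, the difference $\varphi_{\mathcal O}-\varphi_\sigma$ is a sum of $\{\sigma\}$-products. Lemma A.2 and (6) give $V_{\mathcal O}\ge V_\sigma\ge\mathrm{Var}_*(Y)$, which is bounded away from zero by (A1). The functions $\varphi_{\mathcal O}$ are uniformly bounded and have mean zero, and $\hat\varsigma^2=V_{\hat{\mathcal O}}+o_P(1)$. The second claim now follows from (8) and the Berry–Esseen theorem, applied conditionally on the pilot sample. ∎

### A.5. Proofs for Section 5

**Proof of Theorem 5.1.** Let $\mathcal O\subseteq\mathcal O(P)$, and let $\mathcal C$ be a chain of closed sets. By Lemma 2.1, its members are initial segments of one valid ordering $\upsilon$. If $S^{\mathcal O}\in\mathcal C$, then $S^\upsilon\subseteq S^{\mathcal O}$. Hence

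$$\sum_{S:\,S^{\mathcal O}\in\mathcal C}e_S(S^{\mathcal O})\le\sum_Se_S(S^\upsilon)\le V_{\max}.$$

So $V_{\mathcal O}\le mV_{\max}$ if $m$ chains cover the sets $S^{\mathcal O}$. The subsets of $[k]$ can be partitioned into $\binom k{\lfloor k/2\rfloor}$ chains [6], which gives the first bound. For $\mathcal O=\{\sigma,\tau\}$, fix one of the $k$ nonempty initial segments of $\sigma$. Its intersections with the initial segments of $\tau$ form a chain, and these $k$ chains suffice.

For sharpness, let $\mathcal K$ be a permutation-invariant family of nonempty subsets of $[k]$. We define a distribution with $\mathbf{PA}_i=\{G,\xi_i\}$ as follows.

- The variable $G$ is uniform on $\mathcal K$, and $Y$ is an independent uniform sign.
- Given $(G,Y)$, the signs $\xi_1,\dots,\xi_k$ are independent. If $i\in G$, then $\xi_i$ is uniform. Otherwise, $\xi_i=Y$ with probability $1-\varepsilon$.
- Given all these variables, the $A_i\in\{0,1\}$ are independent. The probability of $A_i=1$ is $\varepsilon^{1/|G|}$ if $i\in G$, and $1/2$ otherwise.

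Take $a^*=(1,\dots,1)$. All orderings are valid, and $V_\sigma=V_{\max}$ for all $\sigma$ by symmetry. As $\varepsilon\to0$, we have, boundedly,

$$\varepsilon\,o_S\to1\{G\subseteq S\},\qquad\mathrm{Var}(Y\mid G,\xi_T)\to1\{T\subseteq G\}.$$

For $S\subseteq T$, it follows that

$$\varepsilon\,e_S(T)\to1\{S=T\in\mathcal K\}/|\mathcal K|.\tag{9}$$

Let $\mathcal K$ consist of the sets of size $\lfloor k/2\rfloor$. Then $\varepsilon V\to1$ and $\varepsilon V_{\max}\to1/|\mathcal K|$. ∎

**Proof of Theorem 5.2(i).** By passing to subsequences, we may assume that one ordering $\sigma$ is valid for all $P_n$, and hence for $P$. We have

$$\min_{\tau\in\hat{\mathcal O}}\hat\psi_{\{\sigma,\tau\}}\le\tilde\psi\le\max_{\tau\in\hat{\mathcal O}}\hat\psi_{\{\sigma,\tau\}}\qquad\text{whenever }\sigma\in\hat{\mathcal O}.$$

Since $\delta_\tau(P_n)\to\delta_\tau(P)$, we have $\sigma\in\hat{\mathcal O}\subseteq\mathcal O(P)$ with probability tending to one. By (8),

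$$|\tilde\psi-\psi(P_n)|\le\max_{\tau\in\mathcal O(P)}|\mathbb P\varphi_{\{\sigma,\tau\}}|+o_{P_n}(n^{-1/2}),$$

where the $\varphi_{\{\sigma,\tau\}}$ are computed at $P_n$. They are bounded and converge in $L^2$ to their versions at $P$. So the scaled averages converge jointly to centered Gaussian variables $N_\tau$. By Theorem 5.1, their variances are at most $v=kV_{\max}(P)$. Jensen's inequality gives

$$\mathrm E\max_\tau N_\tau^2\le4v\log\sum_\tau\mathrm E\,e^{N_\tau^2/(4v)}\le4v\log(\sqrt2\,k!)\le4vk\log k.\qquad∎$$

**Proof of Theorem 5.2(ii).** We use a mixture over random paths in the lattice of subsets, in the spirit of [2]. Take the distribution from the previous construction, with $\mathcal K$ the family of nonempty proper subsets of $[k]$. Given $Z$, the $w_i-1$ are independent with mean zero, so

$$\mathrm E[\varphi_\sigma\varphi_\tau]=\sum_S\mathrm E[o_S(Y-b_{S^\sigma})(Y-b_{S^\tau})].$$

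Let $c_{\sigma\tau}=\mathrm E[\varphi_\sigma\varphi_\tau]/V_{\max}$. By (9) and the Cauchy–Schwarz inequality, $c_{\sigma\tau}\to K/(k-1)$ as $\varepsilon\to0$. Here $K$ is the number of nonempty proper initial segments shared by $\sigma$ and $\tau$.

Let $\sigma$ and $\tau$ be independent and uniform. Summing over sets of $j$ shared segments gives

$$\mathrm E(1+y)^K=\sum_{j=0}^{k-1}\frac{y^j}{k!}\sum_{\substack{k_0+\dots+k_j=k\\ k_0,\dots,k_j\ge1}}k_0!\cdots k_j!\,.$$

We have $\sum_{i=1}^{m-1}i!(m-i)!\le4(m-1)!$, since the end terms equal $(m-1)!$ and the others are at most $2(m-2)!$. By induction on $j$, the inner sum is at most $4^j(k-j)!$. Also, $k!/(k-j)!\ge(k/e)^j$. With $y=k/(8e)$, this yields $\mathrm E(1+y)^K\le\sum_{j<k}2^{-j}<2$.

Put $t^2=(k-1)\log(1+y)$, and fix $\varepsilon$ so small that $\mathrm E\exp(t^2c_{\sigma\tau})\le2$. For large $n$, define $P_{n,\sigma}$ by the density

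$$f\cdot\big(1+t\varphi_\sigma/\sqrt{nV_{\max}}\big).$$

By (6) and (7), $P_{n,\sigma}\in\mathcal M$ and $\psi(P_{n,\sigma})=\psi(P)+t\sqrt{V_{\max}/n}$.

The $\chi^2$ divergence of the uniform mixture of the $P_{n,\sigma}^n$ from $P^n$ is $\mathrm E(1+t^2c_{\sigma\tau}/n)^n-1\le1$. Their total variation distance is thus at most $1/2$. Consequently, under $P$ or under one of the $P_{n,\sigma}$, the error of $\check\psi_n$ is at least $\frac t2\sqrt{V_{\max}/n}$ with probability at least $1/4$. Choosing this distribution as $P_n$ gives $\mathcal R\ge t^2V_{\max}/16$. ∎

### A.6. Proofs for Section 6

**Proof of Theorem 6.1.** Write $g_i=r_i\alpha_i^Ts(u)$, and let $F=\{(j,v):v\in F_j\}$. The matrix $\Theta$ is supported on $F$. Since $r_1,\dots,r_k,u$ are independent and $\mathrm Er=0$, the covariance matrix of $\Lambda^{-1}g$ is (3).

*Step 1: the span of the scores.* Let $v\in F_i$, and take a valid ordering in which $i$ precedes $v$. Let $B$ and $\epsilon$ be its weights and errors. Then $\epsilon_Z=(I-B_{ZZ}^T)u$, so $u_v$ enters only the errors of $v$ and of later nodes. Thus $s_v(u)$ is a function of these errors, and

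$$\mathrm E[X_{\mathbf{PA}_i}\,s_v(u)]=0\qquad(v\in F_i).\tag{10}$$

Now shift $u_v$ by $tr_i$. This adds multiples of $tr_i$ to the structural equations of $v$ and of later non-intervention nodes. Since $r_i$ is a linear function of earlier variables, the result is a path in $\mathcal L$. By finiteness of the Fisher information, it is differentiable in quadratic mean, with score $r_is_v(u)$. So each $g_i$ lies in the span of the scores.

*Step 2: two identities.* The variable $A_j$ is a linear function of $(r,u)$. By independence and integration by parts, for smooth compactly supported $y$,

$$\mathrm E[r_iA_j\,\partial_vy(u)]=\Lambda_{ij}\,\mathrm E[y(u)s_v(u)].\tag{11}$$

If $\Lambda_{ij}\ne0$, then $i$ equals or precedes $j$ in every valid ordering, so $F_j\subseteq F_i$. Hence (2) implies, for every matrix $\Delta$ supported on $F$,

$$\sum_{j,v}\Lambda_{ij}\Delta_{jv}(J\alpha_i)_v=(\Lambda\Delta_{\cdot p})_i.\tag{12}$$

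*Step 3: the derivative.* Consider a path with score $h$. If $\mathrm E_{P_t}G^2$ is bounded, then $(\mathrm E_{P_t}G-\mathrm EG)/t\to\mathrm E[Gh]$. This holds because $G(\sqrt{f_t}+\sqrt f)$ converges weakly in $L^2$ to $2G\sqrt f$. So the covariance matrix of $X$ is differentiable at $t=0$. The same follows for $\Theta_t$ and for the coefficients $\gamma_{i,t}$ of $X_i$ on $\mathbf{PA}_i$.

Independence of residuals is preserved under weak limits. Hence, for small $t$, every valid ordering of $P_t$ is valid for $P$. It follows that the derivative $\dot\Theta$ is supported on $F$.

For smooth compactly supported $y$ and all $t$, we have

$$\mathrm E_{P_t}\big[(X_i-\gamma_{i,t}^TX_{\mathbf{PA}_i})\,y(Z-\Theta_t^TA)\big]=0.$$

We differentiate at $t=0$, which the bounded fourth moments allow, and use (11):

$$\mathrm E[r_i\,y(u)h]=\dot\gamma_i^T\mathrm E[X_{\mathbf{PA}_i}y(u)]+\sum_{j,v}\Lambda_{ij}\dot\Theta_{jv}\mathrm E[y(u)s_v(u)].$$

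Let $y(u)$ tend to $\alpha_i^Ts(u)$ in $L^2(P)$. By (10) and (12), we obtain $\mathrm E[gh]=\Lambda\dot\theta$. So $\Lambda^{-1}g$ is the efficient influence function.

*Step 4: the preliminary estimates.* Smooth functions of the sample covariance matrix are $\sqrt n$-consistent. This covers the regression coefficients, $\hat\Lambda$ and the sample version of (1).

By $|e^{\mathrm ix}-e^{\mathrm ix'}|\le|x-x'|$ and Fubini's theorem, the statistic in step 2 of Algorithm 2 is within $O_P(n^{-1/2})$ of its population value. That value is zero exactly for valid orderings. Hence $\hat F=F$ with probability tending to one, and $\tilde\Theta-\Theta=O_P(n^{-1/2})$.

For $\tilde s\in\mathcal S_n$, integration by parts gives

$$\mathrm E\big[|\tilde s(u)|^2-2\,\mathrm{div}\,\tilde s(u)\big]=\mathrm E|\tilde s(u)-s(u)|^2-\mathrm{tr}\,J .$$

The integrand is bounded by $O(\log^2n)$ and has Lipschitz constant $O(\log^2n)$. The pilot criterion is therefore within $O_P(n^{-1/4}\log^3n)$ of this mean, uniformly over $\mathcal S_n$. The classes $\mathcal S_n$ increase, and their union is dense in $L^2$ for the distribution of $u$. So $\hat s\to s$ in this space, in probability. The bounds on $\hat s$ then give $\hat J\to J$ and $\hat\alpha_i\to\alpha_i$ in probability.

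*Step 5: the expansion.* Condition on the pilot sample. For $v\in F_i$, Taylor's theorem gives

$$\begin{aligned}\mathbb P[\hat r_i\hat s_v(\hat u)]={}&\mathbb P[r_i\hat s_v(u)]-(\hat\gamma_i-\gamma_i)^T\mathbb P[X_{\mathbf{PA}_i}\hat s_v(u)]\\&-\sum_{j,v'}(\tilde\Theta-\Theta)_{jv'}\,\mathbb P[r_iA_j\partial_{v'}\hat s_v(u)]+O_P(n^{-1}\log n).\end{aligned}$$

The variable $r_i(\hat s_v-s_v)(u)$ has conditional mean zero and conditional variance $o_P(1)$. So the first term is $\mathbb P[r_is_v(u)]+o_P(n^{-1/2})$.

The other averages are within $O_P(n^{-1/2}\log n)$ of their conditional means. By (10) and (11), they converge to $0$ and $\Lambda_{ij}J_{vv'}$, respectively. Multiplying by $\hat\alpha_{iv}$, summing over $v$ and using (12), we get

$$\mathbb P[\hat r_i\hat\alpha_i^T\hat s(\hat u)]=\mathbb Pg_i-\{\Lambda(\tilde\Theta_{\cdot p}-\theta)\}_i+o_P(n^{-1/2}).$$

Therefore $\hat\theta-\theta=\Lambda^{-1}\mathbb Pg+o_P(n^{-1/2})$. ∎

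**Proof of Corollary 6.1.** Every valid ordering is a causal ordering of $\mathcal H$. Conversely, take a causal ordering of $\mathcal H$, and regress each component of $u$ on the preceding ones. This gives $u=\tilde B^Tu+\tilde\epsilon$, where the components of $(r,\tilde\epsilon)$ are independent by Gaussianity. Substituting $u=Z-\Theta^TA$ gives a linear SEM in which each node depends only on its predecessors. So the ordering is valid, and $F_i$ is the complement of $\mathbf{AN}_i$ among the non-intervention nodes.

We have $J=\mathrm{Cov}(u)^{-1}$ and $s(u)=Ju$. Block inversion yields

$$\alpha_i^Ts(u)=u_p-\mathrm E[u_p\mid u_{\mathbf{AN}_i}].$$

The paths in Step 1 above are Gaussian, so the efficient influence function is the same in the Gaussian submodel.

Finally, thresholding recovers $\mathcal H$ with probability tending to one. Since $\mathbb P[\hat r_i\hat u]=O_P(n^{-1/2})$, we may replace the fitted coefficients of $\hat u_p$ on $\hat u_{\mathbf{AN}_i}$ by their limits, at a cost of $o_P(n^{-1/2})$. Step 5 then applies with the linear function $s$ in place of $\hat s$. ∎
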